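\documentclass[onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\dist{\operatorname{dist}}

\title{\LARGE \bf On the robustness gap between event-triggered and self-triggered sampling of nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much robustness can be lost when event-triggered state feedback is replaced by self-triggered state feedback with the same minimum inter-sampling time $h$. We consider plants whose time-varying uncertainty enters affinely and independently of the input, and whose nominal flow expands the set of uncertain velocities at a rate of at most $\mu$. Every event-triggered controller for uncertainties of size $\rho$ then has a self-triggered counterpart, with memory, that follows its trajectories within a bounded distance for uncertainties of size $e^{-2\mu h}\rho$. Over this class of plants the factor is optimal for all $\mu,h>0$. We also obtain the optimal bound for average sampling rates. Without the expansion condition, a finite factor still exists for linear plants with additive disturbances. For nonlinear plants, however, one uncertain parameter can make asymptotic stabilization possible by events and impossible by any self-triggered controller with $h>0$.
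\end{abstract}

\section{Introduction}

Event-triggered and self-triggered sampling both aim at saving network and processor resources in feedback loops \cite{AB,Tab,AT}. An event-triggered controller watches the state continuously and acts when some condition is met. A self-triggered controller sees the state only at the sampling instants, and it must fix each instant at the previous one. With an exact model the two are equally powerful, because events can be predicted. With an uncertain model the prediction can be wrong. Tiberi and Johansson \cite{TJ} showed by example that a parameter error which is harmless for the event-triggered loop can degrade its self-triggered implementation, and they set the goal of closing this robustness gap.

Robust self-triggered samplers have been derived from Lyapunov estimates \cite{DDD,TJ}, small-gain arguments \cite{LJ}, reachable sets \cite{BHA} and hybrid Lyapunov functions \cite{HA}. The closest work to ours is \cite{DM}, which emulates a broad family of triggering conditions by updating the input no later than the earliest event that the uncertainty could cause. This relies on early updates being harmless, which fails even for a relay. Moreover, these results give sufficient conditions for particular designs. Comparisons of achievable performance are available between event-triggered and \emph{periodic} sampling \cite{AB,MM,AH}, but we are not aware of one between the uncertainties tolerated by the best event-triggered and the best self-triggered controllers.

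In this note we make that comparison. Suppose that the uncertainty enters affinely through a bounded, state-dependent matrix, and that the nominal flow expands the uncertain velocities at a rate of at most $\mu$. Let $\rho_E(h)$ and $\rho_S(h)$ be the largest uncertainty levels under which the two kinds of controller can keep the state bounded with inter-sampling times of at least $h$. We prove that
\[
e^{-2\mu h}\rho_E(h)\le\rho_S(h)\le\rho_E(h),
\]
and that the factor cannot be improved for any $\mu,h>0$. Self-triggering can thus cost the open-loop divergence over two sampling intervals, and never more. The proof converts an arbitrary event-triggered controller and uses no Lyapunov function. We also treat average sampling rates, asymptotic stability, and uncertainties that violate the expansion condition.

The conversion combines known ideas with an interpolation and scheduling argument. It uses the state predictor of delay compensation \cite{Art}, which was coupled with event-triggering in \cite{NTC} and has an analogue in games with delayed information \cite{CM}. Letting the plant follow a simulated copy goes back to control with a guide \cite{KS}, and announcing transmissions in advance was proposed for state estimation in \cite{TB}.

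\section{Notation and preliminaries}

The Euclidean norm on $\R^n$ is $\|\cdot\|$. The space $\R^p$ of uncertainties carries an arbitrary norm $|\cdot|$, with matrix measure $m(\Lambda)=\lim_{\tau\downarrow0}(|I+\tau\Lambda|-1)/\tau$. For the Euclidean norm, $m(\Lambda)$ is the largest eigenvalue of $(\Lambda+\Lambda^\top)/2$. If $\dot\psi=\Lambda(t)\psi$ with $\Lambda$ continuous and $m(\Lambda(t))\le\mu$, then $|\psi(t)|\le e^{\mu(t-s)}|\psi(s)|$ for $t\ge s$, see \cite{DV}.

Given a continuous map $G:\R^n\to\R^{n\times p}$, we measure a velocity $v$ at $x$ by the least uncertainty that produces it:
\[
|v|_x=\min\{|d|:G(x)d=v\},\qquad \min\emptyset=\infty .
\]
This function is lower semicontinuous in $(x,v)$. If $x(\cdot)$ is continuous, $v(\cdot)$ is measurable and $|v(t)|_{x(t)}\le\rho$ almost everywhere, then $v=G(x)d$ for a measurable $d$ with $|d|\le\rho$, by Filippov's lemma \cite{Fil}. We write $\dist(x,z)$ for the infimum of $\int|\dot\gamma|_\gamma$ over the absolutely continuous paths $\gamma$ from $x$ to $z$. For $G=I$ this is $|x-z|$. For bounded $G$, $\|x-z\|$ is at most a constant times $\dist(x,z)$.

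\section{System architecture}

The plant is driven through a zero-order hold,
\begin{equation}\label{eq:plant}
\dot x=F(x,u_k,d(t)),\qquad t\in[t_k,t_{k+1}),\qquad t_0=0,\quad x(0)\in X_0\subseteq\R^n .
\end{equation}
The inputs $u_k$ belong to an arbitrary set $U$, and $u(t)=u_k$ on $[t_k,t_{k+1})$. The signal $d$ collects parameter errors and disturbances. It is any measurable function with values in a given compact set. We assume that, for constant inputs, solutions are unique and exist for all positive times. Solutions are called \emph{trajectories}. Except in Section~\ref{sec:notice}, we take
\begin{equation}\label{eq:affine}
F(x,u,d)=f(x,u)+G(x)d,\qquad |d|\le\rho ,
\end{equation}
where each $f(\cdot,u)$ is $C^1$ and $G$ is locally Lipschitz. For a given input signal, $\Phi(t,s,\cdot)$ denotes the flow of the nominal system $\dot x=f(x,u(t))$ from time $s$ to time $t$.

\begin{definition}
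An \emph{event-triggered controller} selects $u_k$ as a function of $x|_{[0,t_k]}$. It selects $t_{k+1}\in(t_k,\infty]$ by a stopping rule applied to the trajectory obtained by holding $u_k$: if two such trajectories agree on $[0,t]$ and $t_{k+1}\le t$ for one of them, then $t_{k+1}$ is the same for both. The controller is \emph{self-triggered} if $u_k$ and $t_{k+1}$ are functions of the samples $x(t_0),\dots,x(t_k)$.
\end{definition}

Both kinds of controller may have memory, and an instant $t_k$ counts as a sample even if the input is left unchanged. A closed-loop pair $(x,u)$ is a \emph{run}. We require that the sampling instants of a run have no finite accumulation point. A controller has \emph{dwell time} $h$ if $t_{k+1}-t_k\ge h$ for all $k$ in all runs. Its \emph{rate} is the supremum over runs of $\limsup_{T\to\infty}N(T)/T$, where $N(T)$ is the number of samples in $[0,T]$.

We say that a controller \emph{tolerates} $\rho$ if all its runs with $|d|\le\rho$ remain in one bounded subset of $\R^n$. The margin $\rho_E(h)$ is the supremum of the levels tolerated by event-triggered controllers with dwell time $h$. The rate $R_E(\rho)$ is the infimum of the rates of event-triggered controllers that tolerate $\rho$. Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$. For self-triggered controllers we write $\rho_S(h)$ and $R_S(\rho)$. Clearly $\rho_S\le\rho_E$ and $R_S\ge R_E$. The problem is to find the best inequalities in the opposite direction.

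\section{Motivating example}\label{sec:example}

Consider an unstable first-order plant with a relay actuator,
\begin{equation}\label{eq:relay}
\dot x=x+u+d,\qquad u\in\{-1,1\},\qquad |d|\le\rho<1 .
\end{equation}
If $|x|$ ever exceeds $1-\rho$, a constant disturbance makes the state diverge. In the variable $s=1+\rho+ux$, the condition $|x|\le1-\rho$ reads $2\rho\le s\le2$. Between samples $\dot s=s-\rho+ud$, and a switch of the input replaces $s$ by $2+2\rho-s$.

The disturbance can multiply $s$ by $e^h$ in time $h$, so dwell time $h$ requires $\rho\le e^{-h}$. The hysteresis rule that switches when $s=2$ attains this value, starting from $x(0)=1-e^{-h}$ with $u=-1$. For this initial state, therefore, $\rho_E(h)=e^{-h}$.

The usual self-triggered emulation samples at the earliest possible event, that is, after time $\ln(2/s)$. It fails here for every $\rho>0$. If it holds the input until it observes $s=2$, then for $d=0$ the samples accumulate in finite time. If it switches at every sample, the disturbance can keep $s$ at $2\rho$, so that the switch gives $s=2$ and the next interval has length zero. It is thus unclear how much of the margin $e^{-h}$ a self-triggered controller can retain.

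\section{Robustness of self-triggered sampling}

We first reduce self-triggering to a property of event-triggered controllers. We then bound the cost of obtaining this property, show that the bound is optimal, and discuss other uncertainty structures. The proofs are in the Appendix.

\subsection{Arbitrary uncertainties: advance notice}\label{sec:notice}

We call the sampling instants of an event-triggered controller its \emph{events}. The controller has \emph{notice} $D$ if any two runs that agree on $[0,t]$ have the same events in $[0,t+D]$. We shall use two schedules that contain all the events:
\begin{enumerate}[(a)]
\item with $D=2h$, let $t_{k+1}$ be the first event in $(t_k,t_k+2h]$, or $t_k+h$ if there is none;
\item let $t_{k+1}$ be the first event in $(t_k,t_k+D]$, or $t_k+D$ if there is none.
\end{enumerate}

\begin{proposition}\label{prop:notice}
Let $\E$ be an event-triggered controller for \eqref{eq:plant} with notice $D>0$. For either schedule there is a self-triggered controller with the following property. To each of its runs $(x,u)$ corresponds a run $(\hat x,u)$ of $\E$, whose events generate the schedule, such that $\hat x(t_k)=x(t_k)$ for all $k$. Moreover, the path equal to $\hat x$ on $[0,t_k]$ and to $x$ on $[t_k,t_{k+1}]$ is the beginning of a run of $\E$.

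If $\E$ has dwell time $h$, so does schedule~(a). Schedule~(b) adds at most $1/D$ to the rate of $\E$. Conversely, a self-triggered controller with dwell time $h$ has notice $h$.
\end{proposition}

Consider any objective that confines $(x(t),u(t))$ to a set depending on $t$ and $x(0)$, such as an ultimate bound or a decay estimate. By the proposition, it is achievable by self-triggering with a positive dwell time if and only if it is achievable by event-triggering with a positive dwell time and a positive notice.

\subsection{Plants with bounded expansion rate}

Notice can be obtained by feeding the event-triggered controller with a prediction made from the state $D$ time units earlier. The prediction is itself a trajectory of an uncertain plant, in which the original uncertainty is delayed and transported by the nominal flow. The next assumption bounds the effect of this transport.

\begin{assumption}\label{ass:mu}
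There are $\mu\ge0$ and, for each $u\in U$, an open set $O_u\subseteq\R^n$ on which $G$ is $C^1$ and
\begin{equation}\label{eq:bracket}
\frac{\partial f}{\partial x}G-\sum_{i=1}^n f_i\frac{\partial G}{\partial x_i}=G\Lambda,\qquad m(\Lambda(x,u))\le\mu ,
\end{equation}
for a matrix $\Lambda(x,u)$ that is continuous in $x$. The assumption holds \emph{globally} if $O_u=\R^n$ for all $u$.
\end{assumption}

For $G=I$, this says that $\mu$ is a one-sided Lipschitz constant of the open-loop plant. In general it is a quantitative form of the invariance of the distribution spanned by $G$, see \cite{Isi}. It holds on every bounded open set if $G$ is $C^1$ with full row rank, $U$ is compact and $f$ is jointly $C^1$. This covers parameters that enter the drift affinely, provided that a disturbance also acts on every state.

\begin{theorem}\label{thm:convert}
Let Assumption~\ref{ass:mu} hold, let $D>0$, and let $\E$ be any event-triggered controller for \eqref{eq:affine} with $|d|\le\rho$. If the assumption is not global, suppose that
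\begin{equation}\label{eq:local}
\{y:\dist(y,z(t))\le\rho D\}\subseteq O_{u(t)}
\end{equation}
for all runs $(z,u)$ of $\E$ and all $t$. Then, for either schedule, there is a self-triggered controller for $|d|\le e^{-\mu D}\rho$ with the following property. To each of its runs $(x,u)$ corresponds a run $(z,u)$ of $\E$, with the same initial state and the same input, such that
\[
\dist(x(t),z(t))\le\rho D\qquad\text{for all }t\ge0 ,
\]
and $x=z$ if $d=0$. The schedule is generated by the events of $(z,u)$. In particular, schedule~(a) preserves a dwell time $h$, and schedule~(b) adds at most $1/D$ to the rate.
\end{theorem}

When the model is exact, the self-triggered controller therefore applies exactly the event-triggered input. If the inter-event times of $\E$ never exceed $D$, schedule~(b) takes no additional samples.

The local form of the theorem also preserves asymptotic stability under model errors that vanish at the origin.

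\begin{corollary}\label{cor:stab}
Consider $\dot x=f(x,u)+\|x\|d$ with Euclidean norms, where $\|\partial f/\partial x\|\le L$ and $\|f(x,u)\|\le L(\|x\|+\|u\|)$. Suppose that an event-triggered controller with dwell time $h$ ensures
\[
\|u(t)\|<\kappa\|x(t)\|,\qquad \|x(t)\|\le\beta(\|x(0)\|,t)
\]
for all $x(0)\ne0$ and $\|d\|\le\rho$. Put $\mu=L(2+\kappa e^{2\rho h})$. Then a self-triggered controller with dwell time $h$ ensures $\|x(t)\|\le e^{2\rho h}\beta(\|x(0)\|,t)$ for all $x(0)\neq0$ and $\|d\|\le e^{-2\mu h}\rho$.
\end{corollary}

\subsection{The worst-case gap}

The next theorem is the main result. Its optimality statements concern all self-triggered controllers, whether or not they imitate an event-triggered one.

\begin{theorem}\label{thm:main}
Let $G$ be bounded and let Assumption~\ref{ass:mu} hold globally. Then, for all $h,\rho>0$ and $K>1$,
\begin{align}
\rho_S(h)&\ge e^{-2\mu h}\rho_E(h),\label{eq:margin}\\
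R_S(\rho/K)&\le R_E(\rho)+\frac{\mu}{\ln K}.\label{eq:rate}
\end{align}
For every $\mu>0$ both bounds are optimal, already among smooth planar plants satisfying the assumption with $G=I$, the Euclidean norm, $U=\{0,1\}$ and $X_0$ a ball:
\begin{enumerate}[(i)]
\item if $h>0$ and $1<K<e^{2\mu h}$, some such plant has $\rho_E(h)\ge K$ and $\rho_S(h)\le1$;
\item if $K>1$ and $0<\nu<\mu/\ln K$, some such plant has $R_E(K)=0$ and $R_S(1)\ge\nu$.
\end{enumerate}
\end{theorem}

For $\mu=0$ the two margins coincide. For $\mu>0$, one might expect the factor $e^{-\mu h}$, since a self-triggered controller commits to each instant only $h$ time units ahead. The second factor $e^{-\mu h}$ appears when an action turns out to be due in slightly less than $2h$. No further measurement then fits before that action, and the proof of~(i) shows that the disturbance can force this situation.

\subsection{Other uncertainty structures}

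For a linear plant, Assumption~\ref{ass:mu} requires the range of $G$ to be invariant under the dynamics. This restriction can be removed by combining several delays. Let $\mathcal P_A$ be the real span of the entries of $t\mapsto e^{At}$, and let $K_A(D)$ be the least $K\ge1$ such that
\[
|\varphi(D)|\le K\sup_{t\le0}|\varphi(t)|\qquad\text{for all }\varphi\in\mathcal P_A .
\]

\begin{theorem}\label{thm:linear}
For $\dot x=Ax+B(u)+Gd$, with any map $B:U\to\R^n$ and any constant matrix $G$,
\[
\rho_S(h)\ge\rho_E(h)/K_A(2h).
\]
Moreover, $K_A(D)\le e^{cD}$ for a constant $c$ that depends only on $A$. If $A$ has no eigenvalue with positive real part, then $\rho_S(h)=\rho_E(h)$ for all $h>0$.
\end{theorem}

Chains of integrators and undamped oscillators thus have no gap, whatever the actuator and disturbance channels. In contrast, the transfer of asymptotic stability can fail completely for a nonlinear plant. Let $J$ be the counterclockwise rotation by $\pi/2$, let $\phi(s)=\max\{s,0\}^3$, and consider an oscillator with uncertain frequency,
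\begin{equation}\label{eq:osc}
\dot x=(1+d)Jx+\big[(1-u)\phi(x_2)+(1+u)\phi(-x_2)-\|x\|^4\big]x,\qquad u\in[-1,1].
\end{equation}
This plant is $C^2$ and of the form \eqref{eq:affine} with $G(x)=Jx$, but it violates \eqref{eq:bracket}.

\begin{theorem}\label{thm:impossible}
An event-triggered controller with dwell time $2$ makes the origin of \eqref{eq:osc} globally asymptotically stable, uniformly over $|d(t)|\le1/2$. On the other hand, for all $\rho,h>0$ there is $c>0$ with the following property. For every self-triggered controller with dwell time $h$ and every $x(0)\neq0$, some signal with $|d(t)|\le\rho$ gives $\limsup_{t\to\infty}\|x(t)\|\ge c$.
\end{theorem}

\section{Motivating example revisited}

The relay plant \eqref{eq:relay} satisfies Assumption~\ref{ass:mu} with $\mu=1$. Applied to the hysteresis rule, Theorem~\ref{thm:convert} gives a self-triggered controller with dwell time $h$ that tolerates $e^{-3h}$. For a range of dwell times, this general construction is exactly optimal.

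\begin{proposition}\label{prop:relay}
For the plant \eqref{eq:relay} with $X_0=\{1-e^{-h}\}$ and $0.5\le h\le1.3$,
\[
\rho_E(h)=e^{-h},\qquad \rho_S(h)=e^{-3h}.
\]
\end{proposition}

For instance, with $h=\ln2$ the event-triggered loop withstands disturbances of one half of the actuator amplitude, whereas the best self-triggered loop withstands one eighth.

The rigid body studied in \cite{TJ}, namely $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=\eta x_1x_2$, lies at the other extreme. Treat the error $(\eta-\eta_0)x_1x_2$ around a nominal value $\eta_0$ as a bounded perturbation $d$ of the third equation. Then $G=(0,0,1)^\top$ and $\Lambda=0$, because the dynamics do not depend on $x_3$. Any event-triggered controller that tolerates all such perturbations up to a level $\rho$ can therefore be made self-triggered with the same $\rho$ and the same dwell time.

\section{Conclusions}

For uncertainties that enter affinely through a bounded matrix $G(x)$ and have expansion rate $\mu$, the worst-case ratio between the event-triggered and self-triggered margins at dwell time $h$ is exactly $e^{2\mu h}$. If average rates are counted instead, giving up a factor $K$ in the margin costs at most $\mu/\ln K$ additional samples per unit time, and this too is optimal. Theorem~\ref{thm:impossible} shows that for general parameter uncertainty the gap raised in \cite{TJ} cannot be closed when the objective is asymptotic stability.

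Our controllers use exact samples of the full state. Between samples they simulate the event-triggered rule and select a trajectory that fits the last two samples. We have not addressed the cost of these computations, output feedback, or sharp bounds for parameters that multiply the input.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:notice}]
At time $t_k$ the self-triggered controller stores a path $\hat x$ on $[0,t_k]$, which is the beginning of a run of $\E$ and ends at $x(t_k)$. For $k=0$ this is the point $x(0)$. The path determines the input of $\E$ at time $t_k$, which we apply as $u_k$. By the notice property it also determines the events in $(t_k,t_k+D]$, and hence $t_{k+1}$.

Whatever the continuation, $\E$ has no event in $(t_k,t_{k+1})$. Thus every trajectory on $[t_k,t_{k+1}]$ that starts at $x(t_k)$ with input $u_k$ extends $\hat x$ to the beginning of a run of $\E$. The true trajectory is one of them, so at least one ends at $x(t_{k+1})$. After measuring $x(t_{k+1})$, the controller appends such a trajectory to $\hat x$, using a fixed selection rule. For \eqref{eq:affine} it selects the nominal trajectory whenever that one fits. This completes the induction.

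Under either schedule, a sample that is not an event comes at least $D/2$ after the previous sample. Since events do not accumulate, $t_k\to\infty$. Under~(b) such a sample comes exactly $D$ after the previous one, which gives the rate bound.

Consider~(a), and let $\E$ have dwell time $h$. If $t_k$ is an event, the next event is at least $h$ later. If it is not, then $t_k=t_{k-1}+h$ and there is no event in $(t_{k-1},t_k+h]$. In both cases $t_{k+1}\ge t_k+h$.

Finally, two runs of a self-triggered controller that agree up to $t\in[t_k,t_{k+1})$ share $t_{k+1}$. With dwell time $h$, both have $t_{k+2}>t+h$. This is notice $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Put $\rho'=e^{-\mu D}\rho$.

\emph{Step 1: transport.} Fix a piecewise constant input, and suppose that $y(\tau)=\Phi(\tau,s,y_0)$ lies in $O_{u(\tau)}$ for $s\le\tau<t$. We claim that
\begin{equation}\label{eq:transport}
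|\partial_x\Phi(t,s,y_0)v|_{y(t)}\le e^{\mu(t-s)}|v|_{y_0}.
\end{equation}
Assume first that $u$ is constant. Write $v=G(y_0)\psi(s)$ with $|\psi(s)|=|v|_{y_0}$, and solve $\dot\psi=\Lambda(y,u)\psi$. By \eqref{eq:bracket}, $G(y)\psi$ solves the variational equation along $y$. The bound on $m(\Lambda)$ gives \eqref{eq:transport} before time $t$, and lower semicontinuity gives it at $t$. The general case follows by composition.

\emph{Step 2: the predictor.} Let $x$ be a trajectory with $|d|\le\rho'$. Define
\[
I_t=[\max\{t-D,0\},t],\qquad y(t,s)=\Phi(t,s,x(s)),\qquad z(t)=y(t,\min I_t).
\]
The function $y$ is locally Lipschitz, $y(t,t)=x(t)$, and for $s$ outside a fixed null set
\[
\partial_sy(t,s)=\partial_x\Phi(t,s,x(s))\,G(x(s))\,d(s).
\]
Furthermore, $\dot z-f(z,u)$ vanishes for almost all $t<D$, and equals $\partial_sy(t,t-D)$ for almost all $t>D$.

Call $T$ \emph{regular} if $y(t,s)\in O_{u(t)}$ for all $t<T$ and $s\in I_t$. If $T$ is regular, \eqref{eq:transport} gives $|\partial_sy(t,s)|_{y(t,s)}\le\rho$ for $t\le T$. Hence $z$ is a trajectory with $|d|\le\rho$ on $[0,T]$. Integrating in $s$, we also obtain
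\begin{equation}\label{eq:close}
\dist(y(t,s),z(t))\le\rho D\qquad(t\le T,\ s\in I_t).
\end{equation}

\emph{Step 3: a controller with notice.} Let $\E'$ apply the rules of $\E$ to $z$ instead of $x$. We check by induction that this is well defined. Suppose that $t_k$ is regular and that $z|_{[0,t_k]}$ is the beginning of a run of $\E$ with $k$-th event $t_k$. Hold the input $u_k$ selected by $\E$. Let $T\in[t_k,\infty]$ be the first time at which $y(T,s)\notin O_{u_k}$ for some $s\in I_T$. Then $T$ is regular. Continue $z$ nominally after $T$, and let $t_{k+1}$ be the event that $\E$ assigns to the resulting trajectory.

If $t_{k+1}>T$, then $(z(T),u_k)$ occurs in a run of $\E$. By \eqref{eq:local} and \eqref{eq:close}, all the points $y(T,s)$ lie in $O_{u_k}$, a contradiction. Hence $t_{k+1}\le T$, the continuation is never used, and the induction proceeds. Thus $(z,u)$ is a run of $\E$. Its events do not accumulate, and \eqref{eq:close} holds for all $t$.

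Suppose that two trajectories $x$ agree on $[0,t]$. Their predictors agree on $[0,t+D]$ for as long as their inputs do. By the stopping property and induction on $k$, they have the same events, inputs and predictors on $[0,t+D]$. So $\E'$ has notice $D$.

\emph{Step 4: self-triggering.} Apply Proposition~\ref{prop:notice} to $\E'$, and let $z$ be the predictor of $\hat x$. Fix $t\in[t_k,t_{k+1}]$. The path equal to $\hat x$ before $t_k$ and to $x$ on $[t_k,t_{k+1}]$ begins a run of $\E'$. Since $t\le t_k+D$, its predictor at time $t$ is also $z(t)$. Now \eqref{eq:close} with $s=t$ gives $\dist(x(t),z(t))\le\rho D$. If $d=0$, the selection rule gives $\hat x=x$, and therefore $z=x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
Take $D=2h$, $G(x)=\|x\|I$ and $O_u=\{x:\|u\|<\kappa e^{2\rho h}\|x\|\}$. On $O_u$, equation \eqref{eq:bracket} holds with
\[
\Lambda=\frac{\partial f}{\partial x}-\frac{x^\top f}{\|x\|^2}I,\qquad m(\Lambda)\le L+\frac{\|f\|}{\|x\|}\le\mu .
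\]
Along a path $\gamma$, the derivative of $\ln\|\gamma\|$ is at most $|\dot\gamma|_\gamma$ in absolute value. Thus $\dist(y,z)\le2\rho h$ implies $e^{-2\rho h}\|z\|\le\|y\|\le e^{2\rho h}\|z\|$. The first inequality verifies \eqref{eq:local}. The second, with Theorem~\ref{thm:convert}, gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $G$ is bounded, Theorem~\ref{thm:convert} preserves boundedness. Schedule~(a) gives \eqref{eq:margin}. Schedule~(b) gives \eqref{eq:rate}, with $D=(\ln K)/\mu$ if $\mu>0$ and with $D\to\infty$ if $\mu=0$.

For optimality we build a plant with an unstable mode that has to be caught within a narrow window, by an actuator whose use is irreversible.

\emph{Step 1: parameters.} Choose $\lambda<\mu$ so close to $\mu$ that the strict inequality in (i) or (ii) holds with $\lambda$ in place of $\mu$. Multiplying both time and state by $\lambda$ leaves the size of $d$ unchanged. We may thus assume that $\mu>1$, that $K<e^{2h}$ in case~(i), and that $\nu\ln K<1$ in case~(ii).

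In case~(i), put $a=e^h$, choose $K'\in(K,a^2)$, and set
\[
Y=2a(a+1)-K',\qquad \tau=h .
\]
In case~(ii), choose $K'>K$ and $q_0\in(0,1)$ such that
\[
\tau:=\ln\frac{2K'}{1+q_0}\le\frac1\nu ,
\]
and set $Y=K'$. In both cases let $\varepsilon=K'-K$ and $\ell=1+2K\tau$.

\emph{Step 2: the plant.} Let $\sigma$ be smooth and nondecreasing, with $\sigma(s)=\operatorname{sign}s$ for $|s|\ge1$. Put
\[
F_1(q)=q-Y-K'\sigma\big((q-Y)/\varepsilon\big).
\]
Let $F_2=F_1$ in case~(i) and $F_2(q)=q$ in case~(ii). Choose a smooth $F_0$ with $F_0'\le1$ and $F_0(q)-q$ bounded, such that
\[
F_0(q)=q\ \text{ for }q\ge0,\qquad F_0(-\ell-1)=K,\qquad -1<F_0\le K\ \text{ on }[-\ell-1,0].
\]
The state is $x=(q,c)$, and
\begin{align*}
\dot q&=uF_1(q)+(1-u)\big[\chi(c)F_0(q)+(1-\chi(c))F_2(q)\big]+d_1,\\
\dot c&=u(M-c)-(1-u)K\sin(c/K)+d_2 .
\end{align*}
Here $\chi:\R\to[0,1]$ is smooth, equals $1$ for $c\le\pi K/2$, and vanishes for $c\ge c^*=(2j-\frac12)\pi K$. We take the integer $j$ so large that $\chi$ can satisfy $|\chi'|\sup|F_0-F_2|\le\mu-1$. The Jacobian is then triangular, with diagonal entries at most $1$ and off-diagonal entry at most $\mu-1$ in absolute value. Hence Assumption~\ref{ass:mu} holds globally.

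Let $|d_2|\le K$. Take $M\ge c^*+K$ so large that $u=1$ brings $c$ from $[-\pi K/2,\infty)$ into $[c^*,\infty)$ within time $\tau$. Both half-lines are invariant under both inputs. Consequently, after $u=1$ has been held for time $\tau$, we have $\chi(c)=0$ forever. Under $u=0$, the interval $|c|\le\pi K/2$ is invariant.

Let $X_0$ be the unit ball around $(-\ell,0)$ in case~(i), and the ball of radius $1-q_0$ around $(q_0,0)$ in case~(ii).

\emph{Step 3: the event-triggered controller.} Apply $u=0$ until $q=Y$, and $u=1$ from then on. Let $\|d\|\le K$. Before the event, $\chi(c)=1$ and $q\in[-\ell-1,Y]$. After it, $c$ stays bounded, and $|q-Y|\le\varepsilon$ because $F_1(Y\pm\varepsilon)=\mp K$. So this controller tolerates $K$ with rate zero. In case~(i), $q$ needs time at least $(\ell-1)/(2K)=h$ to reach $0$, so the controller has dwell time $h$.

In the remaining steps $d_2=0$, $|d_1|\le1$, and the initial state is the center of $X_0$. Against a self-triggered controller we may choose $d_1$ on $[t_k,t_{k+1})$ with knowledge of $u_k$ and $t_{k+1}$. If $q>Y+K'-1$, then $d_1=1$ gives $\dot q\ge q-Y-K'+1$ under every input, and the state diverges.

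\emph{Step 4: proof of (ii).} Let a self-triggered controller tolerate $1$. Since $F_0=F_1=F_2$ at $q_0$, the disturbance $d_1=-q_0$ keeps $q=q_0$. Suppose that the controller selects an interval longer than $\tau$ in this run.

If its input is $0$, change to $d_1=1$. Then $q$ exceeds $(1+q_0)e^\tau-1=Y+K'-1$, and the state diverges. If its input is $1$, wait for time $\tau$ and then apply $d_1=-1$. From then on $\dot q=q-1$ under both inputs, and $q\to-\infty$. Hence all the intervals of this run are at most $\tau$, and the rate is at least $1/\tau\ge\nu$.

\emph{Step 5: proof of (i).} Consider self-triggered controllers with dwell time $h$. Put
\[
\xi=q+1,\qquad \xi_i=2(a+1)a^{1-i}\quad(i\ge0),
\]
so that $\xi_0=Y+K'$. Once $u=1$ is selected, it is held for time at least $\tau$, and so $\dot q=F_1(q)+d_1$ forever. If $|q-Y|>K'-1$ at that moment, one of the constants $d_1=\pm1$ causes divergence. Thus $u=1$ can first be selected only when
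\begin{equation}\label{eq:window}
\xi\in\big[\xi_1+2(a^2-K'),\ \xi_0\big].
\end{equation}
Selecting $u=0$ forever also allows divergence. If $u=0$ is selected at $\xi\ge2$ and $c=0$ for a finite time $\ln b$, then $b\ge a$, and the next sample can take any value in
\begin{equation}\label{eq:landing}
[\,2+b(\xi-2),\ b\xi\,].
\end{equation}

Call $\xi$ \emph{losing} if divergence can be forced against every such controller after a sample at $\xi$ with $c=0$. All $\xi>\xi_0$ are losing. We claim that, for each $i\ge1$ with $\xi_i\ge2$, some interval $(\xi_i,\xi_i+\delta)$ is losing. For $i=1$ take $\delta=2(a^2-K')$. Indeed, $u=1$ is excluded by \eqref{eq:window}, and $u=0$ allows $b\xi>\xi_0$.

Suppose that the claim holds for the indices $1,\dots,i$ with a common $\delta$, and that $\xi_{i+1}\ge2$. Let $\xi\in(\xi_{i+1},\xi_1)$ be not losing. The input must be $0$, and for some $b\geq a$ the interval \eqref{eq:landing} contains no losing point. Its upper end exceeds $\xi_i$, so it lies in $[\xi_{l+1}+\delta,\xi_l]$ for some $0\le l\le i-1$. Since $b\le\xi_l/\xi$, we get
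\begin{equation}\label{eq:gap}
\delta\le2+\xi_l(1-2/\xi)-\xi_l/a .
\end{equation}
Now $\xi_l=a^{i+1-l}\xi_{i+1}$ and $\xi_{i+1}\le\xi_2=2(1+1/a)$. At $\xi=\xi_{i+1}$, the right-hand side of \eqref{eq:gap} therefore equals
\[
2-a^{i+1-l}\big[2-\xi_{i+1}(1-1/a)\big]\le2-2a^{i-1-l}\le0 .
\]
By continuity, \eqref{eq:gap} fails for every $l$ when $\xi$ is close enough to $\xi_{i+1}$. This proves the claim.

Some $\xi_i$ lies in $[2,2a)$. From $\xi=2$ the input must be $0$, and \eqref{eq:landing} contains $[2,2a]$. Hence $\xi=2$ is losing. Finally, from the initial state apply $d_1=1$ until $q=1$, and then $d_1=-1$ until the next sample. If the controller selects $u=1$ or an infinite interval on the way, we force divergence as above. Otherwise it takes a sample at $\xi=2$. So no such controller tolerates $1$, and $\rho_S(h)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $D=2h$ and fix $K>K_A(D)$. Let $A_+$ be the restriction of $A$ to its spectral subspace for the closed right half-plane. We claim that there are finitely many $D_i\ge D$ and $\gamma_i\in\R$ with
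\begin{equation}\label{eq:filter}
\sum_i\gamma_ie^{-A_+D_i}=I,\qquad\sum_i|\gamma_i|\le K .
\end{equation}
If the subspace is trivial, take the empty sum. Otherwise let $C$ be the convex hull of $\{\pm e^{-A_+s}:s\ge0\}$. By analyticity, the span of $C$ contains $e^{A_+t}$ for all $t$. If $e^{A_+D}\notin KC$, some nonzero linear functional $\omega$ on this span satisfies $\omega(e^{A_+D})\ge K\sup_C\omega>0$. Then $\varphi(t)=\omega(e^{A_+t})$ belongs to $\mathcal P_A$ and contradicts $K>K_A(D)$. So $e^{A_+D}\in KC$, which gives \eqref{eq:filter}.

Let $\E$ tolerate $\rho$ with dwell time $h$, and let $|d|\le\rho/K$. The signal $w=\dot x-Ax-B(u)=Gd$ is determined by the past of the run. Set $w=0$ for negative times, and apply $\E$ to the solution of
\[
\dot z=Az+B(u)+\sum_i\gamma_iw(t-D_i),\qquad z(0)=x(0).
\]
By \eqref{eq:filter}, $(z,u)$ is a run of $\E$ with uncertainty at most $\rho$. The resulting controller has dwell time $h$ and notice $D$. The difference $x-z$ is the convolution of $w$ with
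\[
e^{At}-\sum_{i:\,D_i\le t}\gamma_ie^{A(t-D_i)} .
\]
For large $t$ this kernel vanishes on the subspace of $A_+$, and it decays exponentially on the stable subspace. It is therefore integrable, and $x$ is uniformly bounded. Proposition~\ref{prop:notice} gives $\rho_S(h)\ge\rho/K$. Letting $K\downarrow K_A(D)$ proves the inequality.

The elements of $\mathcal P_A$ that are bounded on $(-\infty,0]$ form a finite-dimensional space, normed by $\sup_{t\le0}|\varphi(t)|$. This space is invariant under shifts and hence under differentiation. If $c$ is the norm of differentiation on it, then $K_A(D)\le e^{cD}$.

Backward shifts do not increase the norm. So the eigenvalues of differentiation, which are eigenvalues of $A$, have nonnegative real parts, and the imaginary ones are semisimple. If $A$ has no eigenvalue with positive real part, each $\varphi$ in the space is thus a trigonometric polynomial. By almost periodicity, $\sup_{t\le0}|\varphi|=\sup_{\R}|\varphi|$, and $K_A(D)=1$.
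\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
In polar coordinates,
\[
\dot\theta=1+d,\qquad\dot r=Pr^4-r^5,\qquad P=(1-u)\phi(\sin\theta)+(1+u)\phi(-\sin\theta)\in[0,2].
\]
Let $|d|\le1/2$. Start with $u=0$, and set $u=\operatorname{sign}x_1$ at each time $t\ge2$ at which $x_2=0$ and $x\neq0$. Such times are at least $2\pi/3>2$ apart. If $x(0)\neq0$, the first occurs by time $2+2\pi$. Before it $\dot r\le(2r^3-r^4)r\le2r$. After it $P=0$ and $\dot r=-r^5$. This proves the first statement.

For the second statement we may assume $\rho\le1/2$. Put $\delta=\min\{\rho h,\pi/2\}$. Constant values of $d$ on $[t_k,t_{k+1})$ place $\theta(t_{k+1})$ anywhere in a closed interval of length at least $2\delta$. Choose one for which $\theta(t_{k+1})$ is at distance at least $\delta$ from $\pi\mathbb Z$. If $t_{k+1}=\infty$, take $d=0$.

The input is then constant during each complete passage of $\theta$ through an interval $(j\pi-\delta,j\pi+\delta)$. Since $\dot\theta\le2$, each passage contributes to $\int P\,dt$ at least
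\[
\tfrac12\big[(1-u)+(1+u)\big]\int_0^\delta\sin^3\theta\,d\theta=\int_0^\delta\sin^3\theta\,d\theta=:2\pi c .
\]
Since $\dot\theta\ge1/2$, there are at least $T/(2\pi)-3$ passages in $[0,T]$. On the other hand, $r$ stays positive and $\frac{d}{dt}(r^{-3}/3)=r-P$. Therefore
\[
\int_0^Tr\,dt\ge\int_0^TP\,dt-\tfrac13r(0)^{-3}\ge cT-6\pi c-\tfrac13r(0)^{-3},
\]
which implies $\limsup_{t\to\infty} r(t)\ge c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relay}]
The value of $\rho_E$ was found in Section~\ref{sec:example}, and \eqref{eq:margin} gives $\rho_S(h)\ge e^{-3h}$. Put $a=e^h$. For $0.5\le h\le1.3$,
\begin{equation}\label{eq:range}
a^{-3}\ge2/a-1,\qquad 1+a^{-3}\le2a^{-1/2}.
\end{equation}
The first inequality is $(a-1)(a^2-a-1)\ge0$. The second holds because the concave function $2t-1-t^6$ is nonnegative at $t=e^{-0.65}$ and at $t=1$.

Suppose that a self-triggered controller with dwell time $h$ tolerates some $\rho\in(a^{-3},1)$. By Section~\ref{sec:example}, $s\in[2\rho,2/a]$ just after each sample. If the next interval has length $\ln b$, then $a\le b\le2/s$, and just before the next sample $s$ can take any value in
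\[
[\,2\rho+b(s-2\rho),\ bs\,].
\]
Keeping the input requires that value to lie in $[2\rho,2/a]$. Switching requires it to lie in $[2+2\rho-2/a,\,2]$. These closed intervals are disjoint by \eqref{eq:range}, so the decision is the same for all the values. If it is to keep, then $s\le2/a^2$. If it is to switch, then $(s-2\rho)/s\ge1-1/a$, that is, $s\ge2\rho a$. Hence no value just after a sample lies in the nonempty interval $(2/a^2,2\rho a)$.

The possible values just after the next sample form an interval in $[2\rho,\infty)$ of length $2\rho(b-1)\ge2\rho(a-1)$. Its upper end is at least $2\rho a$, so the whole interval lies in $[2\rho a,\infty)$. Let $\Sigma$ be the set of values of $s$ just after the samples $t_k$, $k\ge1$, over all runs. We have shown that each $s\in\Sigma$ is followed by a switch. Thus, for some $b\ge a$,
\[
[\,2+2\rho-bs,\ 2-b(s-2\rho)\,]\subseteq\Sigma .
\]
Let $s_-=\inf\Sigma$, $s_+=\sup\Sigma$ and $g=(2+2\rho-s_-)/s_-$. The lower end gives $bs\le gs_-$. Letting $s\to s_+$ yields $as_+\le gs_-$. Using the upper end and letting $s\to s_-$ yields
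\[
s_+\ge2-g(s_--2\rho)=s_-+2\rho(g-1).
\]
Combining these two bounds with $s_-=(2+2\rho)/(g+1)$, we obtain
\[
(1+\rho)g/a\ge1+\rho g^2\ge2g\sqrt\rho .
\]
So $(1+\rho)/\sqrt\rho\ge2a$. The left-hand side is strictly decreasing on $(0,1)$, and by \eqref{eq:range} it is at most $2a$ at $\rho=a^{-3}$. This contradicts $\rho>a^{-3}$.
\end{proof}

\end{document}
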